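# Location-Dependent Derivative Penalties of Order $m$ Need $d^{\lceil m/2\rceil}$ Directions per Point

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regularizers that penalize $m$-th derivatives along sampled directions, where the sampler may depend on the location in a $d$-dimensional domain. We prove that order $d^{\lceil m/2\rceil}$ directions per point are necessary and sufficient for such a penalty to keep a constant fraction of the strength of the isotropic one under every choice of local orientations. We also show that natural samplers can fail completely. For all but finitely many pairs with $m\ge3$ and $d\ge2$, there is a field of orthonormal frames for which every smooth function is a limit of functions whose penalty tends to zero. In high dimension, we determine exactly how many moments of the uniform distribution a sampler must match to exclude this failure.

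## 1. Introduction

Penalties on derivatives are a standard way to control the complexity of a learned function. In many dimensions their cost is an obstacle, since there are about $d^m/m!$ partial derivatives of order $m$. A derivative along a single direction is much cheaper: a finite difference estimates it from $m+1$ function values.

Sample-based Approximate Regularization (SAR), due to Bachman, Farahmand & Precup (2014), uses this observation. It draws a point, draws a direction from a distribution that may depend on the point, and penalizes the squared derivative in that direction. The dependence on location lets the user encode prior knowledge, such as local invariances. Their analysis covers the first-order isotropic penalty. They ask for a theory of higher orders and of the influence of the direction distribution.

At first order that influence is simple. If the directions span the space uniformly well at each point, the penalty controls the gradient. At order $m$ there are two easy regimes. With the same directions everywhere, $d$ of them suffice. With $\binom{d+m-1}{m}$ generic directions, the whole derivative tensor is determined at each point. The question is what happens between these regimes, when few directions are used and their orientation varies.

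We show that the required number is of order $d^{\lceil m/2\rceil}$, roughly the square root of the number of partial derivatives. The lower bound holds for every weighted set of directions. For well-conditioned sets of at most $cd^{m/2}$ directions, the penalty can lose all of its regularizing effect. This can happen even for samplers that are exactly isotropic in covariance at every point.

Section 2 defines the regularizers, and Section 3 constructs a set of directions of optimal size. Section 4 states the results, Section 5 applies them to concrete samplers, and Section 6 discusses their scope.

## 2. Regularizers with location-dependent directions

Let $\mathcal X=(\mathbb R/\mathbb Z)^d$ with $d\ge2$, and let points be drawn uniformly. A point density bounded above and below would change only constants. A *direction sampler* $\pi$ measurably assigns to each $x$ a probability measure $\pi_x$ on the unit sphere. For smooth $f$, its penalty of order $m$ is
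$$J_\pi(f)=\int_{\mathcal X}\int\big(\partial_s^mf(x)\big)^2\,d\pi_x(s)\,dx. \tag{1}$$
SAR converges to (1) as its step length shrinks and its sample size grows.

Let $\sigma_0$ be the uniform measure on the sphere, and $J_0$ the penalty with $\pi_x\equiv\sigma_0$. For even $j$, put
$$M_j=\int s_1^j\,d\sigma_0=\frac{(j-1)!!}{d(d+2)\cdots(d+j-2)},\qquad \mu=\sqrt{M_{2m}},\qquad t=2\lceil m/2\rceil .$$
By Parseval's identity,
$$J_0(f)=\mu^2\sum_{z\in\mathbb Z^d}|2\pi z|^{2m}|\hat f(z)|^2, \tag{2}$$
which is a multiple of the periodic thin-plate spline penalty. Throughout, $c$ and $C$ denote positive constants that depend only on $m$.

Let $\mathcal S$ be a family of probability measures on the sphere. An *$\mathcal S$-sampler* has $\pi_x\in\mathcal S$ for all $x$. The *strength* of $\mathcal S$ is
$$\kappa(\mathcal S)=\inf\{J_\pi(f)/J_0(f):\ \pi\text{ an }\mathcal S\text{-sampler},\ f\text{ smooth and nonconstant}\}.$$

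We call $\pi$ *void* if for every smooth $g$ and every $\delta>0$ there is a smooth $f$ with
$$\|f-g\|_{C^{m-1}}<\delta\qquad\text{and}\qquad J_\pi(f)<\delta .$$
Under a void sampler, any finite set of smooth features can be perturbed arbitrarily little so that its penalty matrix becomes arbitrarily small.

We consider two kinds of families. A *stencil* $\sigma$ is a probability measure on finitely many directions, and $\mathcal O(\sigma)$ is the set of its images under orthogonal matrices. An $\mathcal O(\sigma)$-sampler thus uses one stencil, oriented freely at each point. The family $\mathcal D_j$ consists of all measures whose moments of degree at most $j$ agree with those of $\sigma_0$.

For comparison, the $d$ coordinate directions with a fixed orientation have the Fourier symbol $d^{-1}\sum_iz_i^{2m}\ge d^{-m}|z|^{2m}$. Their penalty is therefore at least $J_0/(2m-1)!!$ in every dimension.

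## 3. A Stencil for Arbitrary Orientations

A stencil need not determine the whole derivative tensor. It is enough that it determine $\Delta^{m/2}f$ when $m$ is even, or $\nabla\Delta^{(m-1)/2}f$ when $m$ is odd. Both are spherical averages of polynomials of degree $t$ in the direction. A cubature formula of degree $t$ computes them in any orientation, and its weights may have either sign.

Algorithm 1 builds such a formula. It starts from sign vectors with limited independence and corrects their moments toward Gaussian ones. The use of codes to thin product formulas follows Victoir (2004) and Kuperberg (2006). Signed formulas of this size are also obtained by Dillon (2025). We additionally need bounds on the weights, so we give the construction in full.

> **Algorithm 1** CodeStencil($d,m$)
>
> 1. Solve $\sum_{a=0}^t\omega_a(a\sqrt d)^j=\mathbb Eg_1^j-\mathbb E\epsilon^j$ for $j=0,\dots,t$. Here $g$ is a standard Gaussian vector in $\mathbb R^d$ and $\epsilon$ is a uniform sign.
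> 2. For each integer $0\le q\le t/4$, take a $(t-4q)$-wise independent list $\mathcal E_q$ of at most $Cd^{(t-4q)/2}$ vectors in $\{\pm1\}^d$ (Appendix B).
> 3. For each $I\subset\{1,\dots,d\}$ with $|I|=q\le t/4$, each $a\in\{0,\dots,t\}^I$ and each $u\in\mathcal E_q$, form a node $v$ with $v_i=a_i\sqrt d$ on $I$ and $v_i=u_i$ elsewhere. Give it the weight
> $$w_v=\frac{|v|^t\prod_{i\in I}\omega_{a_i}}{|\mathcal E_q|\;\mathbb E|g|^t}.$$
> 4. Return the stencil with mass proportional to $|w_v|$ at $v/|v|$, omitting $v=0$.

## 4. Theoretical Analysis

We first determine the number of directions (Theorem 1) and give conditions for complete failure (Theorem 2). We then turn to moment conditions (Theorems 3 and 4) and to the consequences for regression (Corollary 5). The proofs are in Appendix A.

**Theorem 1** (Number of directions). *Let $m\ge1$ and $d\ge2$.*

*(a) Every stencil $\sigma$ with $k$ directions satisfies*
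$$\kappa(\mathcal O(\sigma))\le C\left(\frac{k}{d^{\lceil m/2\rceil}}\right)^{2/3}.$$

*(b) The stencil $\sigma$ of Algorithm 1 has at most $Cd^{\lceil m/2\rceil}$ directions and satisfies $\kappa(\mathcal O(\sigma))\ge c$.*

Freedom of orientation therefore costs nothing at orders one and two. At orders three and four it raises the required number of directions from $d$ to $d^2$. Each further pair of orders costs another factor of $d$.

**Theorem 2** (Complete failure). *Let $\sigma$ have directions $s_1,\dots,s_k$, and let $\lambda$ be the smallest eigenvalue of the matrix $\big((s_i\cdot s_j)^m\big)_{i,j}$. If $2k\mu<\lambda$, there is a void $\mathcal O(\sigma)$-sampler. If the directions form an orthonormal basis, the same conclusion holds whenever*
$$d\,(\mu+M_t)<1. \tag{3}$$

Since $\mu\le Cd^{-m/2}$, the first condition holds for $k\le c\lambda d^{m/2}$. Condition (3) holds for all but finitely many pairs with $m\ge3$ and $d\ge2$, as Section 5 shows.

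The integrand of (1) has degree $2m$ in $s$, so a sampler that matches moments up to degree $2m$ reproduces $J_0$. About half that degree is enough for a lower bound, and in high dimension no smaller degree is.

**Theorem 3** (Number of moments). *Let $m\ge3$.*

*(a) For every $d$, we have $\kappa(\mathcal D_t)\ge M_m^2/M_{2m}$ if $m$ is even, and $\kappa(\mathcal D_t)\ge dM_{m+1}^2/M_{2m}$ if $m$ is odd. Both bounds are at least $c$.*

*(b) There is $d_0(m)$ such that a void $\mathcal D_{t-1}$-sampler exists for every $d\ge d_0(m)$.*

For the Hessian penalty, the tolerable bias can be found in every dimension.

**Theorem 4** (Second order). *Let $m=2$ and $d\ge3$. Let $\mathcal C_\beta$ be the family of measures $\sigma$ with $\|d\int ss^\top d\sigma-I\|_F\le\beta$. If $\beta^2<d/(d-1)$, then $\kappa(\mathcal C_\beta)>0$. If $\beta^2>d/(d-1)$, there is a void $\mathcal C_\beta$-sampler.*

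To interpret these results statistically, observe $n$ independent pairs $(X,f(X)+Z)$, with $X$ uniform and $Z$ an independent standard normal variable. Let $R_n(\pi)$ be the minimax squared $L_2$ risk over smooth $f$ with $|f|\le1$ and $J_\pi(f)\le1$.

**Corollary 5.** *If $\pi$ is an $\mathcal S$-sampler with $\kappa(\mathcal S)>0$, then $R_n(\pi)\asymp n^{-2m/(2m+d)}$, with constants depending on $m$, $d$ and $\kappa(\mathcal S)$. If $\pi$ is void, then $R_n(\pi)=1$ for every $n$.*

In the second case, no estimator has a smaller worst-case risk than predicting zero.

**Remark 1.** The void samplers we construct are measurable and take countably many values. Such a sampler can be approximated in measure by one that is constant on the cells of a fine grid. For finitely many target functions and a fixed $\delta$, the failure therefore also occurs with a piecewise constant sampler.

The closest earlier results come from elliptic equations. Coercivity of sums of squared differential operators with constant or continuous coefficients is classical (Smith, 1961). Estimates for higher-order systems extend to coefficients of small mean oscillation (Dong & Kim, 2011). Their constants depend on how quickly the coefficients vary, whereas $\kappa$ does not.

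For $m=2$, the first assertion of Theorem 4 is the condition of Cordes (1956), whose sharpness for the $L_2$ estimate goes back to Talenti (1965). Our addition there is the void sampler. For $m\ge3$ we know of no earlier bounds on the number of directions beyond the two easy regimes of Section 1.

## 5. Examples

**Orthonormal frames.** The left side of (3) is nonincreasing in $m$, and it tends to zero as $m\to\infty$ for each $d\ge2$. For $m=3$ and $m=4$ it equals, respectively,
$$\sqrt{\frac{15d}{(d+2)(d+4)}}+\frac3{d+2}\qquad\text{and}\qquad\sqrt{\frac{105d}{(d+2)(d+4)(d+6)}}+\frac3{d+2}.$$
Void frame samplers thus exist for $m\ge3$, $d\ge16$ and for $m\ge4$, $d\ge9$. Only finitely many pairs with $m\ge3$ are left out by (3). The failure also occurs in the classical spline range $m>d/2$, for instance at $m=5$, $d=9$.

**Third order.** Some exceptions are real: for $m=3$, equally weighted frames have positive strength exactly when $d\le3$.

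To see this, write the tensor $T=\nabla^3f$ in the local frame. Then $(\nabla\Delta f)_i=T_{iii}+v_i$, where $v_i=\sum_{j\ne i}T_{ijj}$, and $|v|^2\le\frac{d-1}3\|T\|_F^2$. Parseval's identity gives $\int|\nabla\Delta f|^2=\int\|T\|_F^2$. For $d\le3$ the diagonal entries therefore control $T$ in $L_2$.

For $d=4$, take $f(x)=|x|\,\chi(\Lambda^{-1}\log|x|)$ with $0\ne\chi\in C_c^\infty(-2,-1)$ and $\Lambda$ large. Use frames that contain the radial direction. The tangential third derivatives vanish by symmetry, and the radial one is $O(\Lambda^{-1}|x|^{-2})$. Hence $J_\pi(f)=O(1/\Lambda)$, while $J_0(f)\asymp\Lambda$. Adding dummy variables covers $d>4$.

**Random stencils.** Draw $k$ independent uniform directions. The matrix in Theorem 2 has expected squared Frobenius distance at most $k^2\mu^2$ from the identity. By Markov's inequality and Theorem 2, the stencil admits a void sampler with probability at least $1-16k^2\mu^2$.

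## 6. Discussion

At higher orders, spanning the input space at every point does not make a direction sampler safe. A sampler is safe if it supports a stable cubature formula of degree $t$, and Theorem 1 shows that this is an optimal use of directions up to a constant factor. These are worst-case statements about orientation. They do not affect the uniform sampler used in the fourth-order experiments of Bachman et al. (2014).

Location-dependent directional penalties are also used in imaging (Parisotto et al., 2020). Those penalties are of $L_1$ type. For $L_1$ estimates between operators of the same order, pointwise domination is necessary (Kirchheim & Kristensen, 2016), so the square-root saving found here has no analogue.

Two questions remain. For ill-conditioned stencils below the threshold, we prove that the strength is small, but not that it is zero. For odd $m$, Theorem 2 stops at $d^{m/2}$ directions, and we do not know whether void samplers persist up to $d^{(m+1)/2}$.

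## A. Proofs

Let $\mathcal T$ be the space of homogeneous polynomials of degree $m$ on $\mathbb R^d$, with $\|T\|^2=\int T^2d\sigma_0$. Write $D^mf(x)\in\mathcal T$ for $s\mapsto\partial_s^mf(x)$, and $\xi^m\in\mathcal T$ for $s\mapsto(\xi\cdot s)^m$. Thus $\|\xi^m\|=\mu$ for unit $\xi$. Given $\mathcal S$, define
$$Q(T)=\inf_{\sigma\in\mathcal S}\int T^2d\sigma .$$
The function $\sqrt Q$ is Lipschitz. For smooth $f$, piecewise constant $\mathcal S$-samplers bring $J_\pi(f)$ arbitrarily close to $\int Q(D^mf)$.

### A.1. Lower bounds on strength

**Lemma 6.** *Suppose that every $\sigma\in\mathcal S$ satisfies $\int ss^\top d\sigma\preceq(B/d)I$ and admits a function $w$ with $|w|\le B$ and*
$$\int Pw\,d\sigma=\int P\,d\sigma_0$$
*for all homogeneous $P$ of degree $t$. Then $\kappa(\mathcal S)\ge M_m^2/(B^2M_{2m})$ for even $m$, and $\kappa(\mathcal S)\ge dM_{m+1}^2/(B^3M_{2m})$ for odd $m$.*

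*Proof.* For even $m$, Cauchy–Schwarz gives $(\int T\,d\sigma_0)^2\le B^2\int T^2d\sigma$. Also $\int(z\cdot s)^md\sigma_0=M_m|z|^m$.

For odd $m$, take $P(s)=T(s)(e\cdot s)$ with $|e|=1$. This gives $|\int T(s)s\,d\sigma_0|^2\le(B^3/d)\int T^2d\sigma$. Also $\int(z\cdot s)^ms\,d\sigma_0=M_{m+1}|z|^{m-1}z$.

In both cases, set $T=D^mf(x)$, integrate over $x$, and compare with (2) using Parseval's identity. $\square$

*Proof of Theorem 3(a).* Apply Lemma 6 with $w=1$ and $B=1$. The bounds are at least $c$ because $M_j\asymp d^{-j/2}$ for fixed $j$. $\square$

*Proof of Theorem 1(b).* On univariate polynomials of degree at most $t$, let $\gamma$ be Gaussian expectation and $\rho$ expectation over a uniform sign. Step 1 represents $\gamma-\rho$ by point evaluations. This functional vanishes on polynomials of degree at most three. Dividing the $j$-th equation by $d^{j/2}$ and inverting a fixed Vandermonde matrix therefore gives $|\omega_a|\le Cd^{-2}$.

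Expand
$$\gamma^{\otimes d}=\sum_I(\gamma-\rho)^{\otimes I}\otimes\rho^{\otimes I^c}.$$
A monomial of degree $t$ contributes to the term $I$ only if it has degree at least four in each coordinate of $I$. Then $q=|I|\le t/4$, and its degree in the other coordinates is at most $t-4q$. We may thus replace $\rho^{\otimes I^c}$ by the average over $\mathcal E_q$. Since $\mathbb EP(g)=\mathbb E|g|^t\int P\,d\sigma_0$ for homogeneous $P$ of degree $t$, we obtain
$$\sum_vw_vP(v/|v|)=\int P\,d\sigma_0 .$$

There are at most $C\sum_qd^{\,q+(t-4q)/2}\le Cd^{t/2}$ nodes. Each has $|v|^2\le Cd$, and $\mathbb E|g|^t\ge d^{t/2}$. The nodes with $I=\emptyset$ have total weight at most $1$. By pairwise independence, their directions contribute at most $I/d$ to the weighted second moment matrix. All other nodes together have absolute weight at most $C\sum_{q\ge1}d^{\,q-2q}\le C/d$.

Hence $1\le\sum_v|w_v|\le C$, and the stencil satisfies the hypotheses of Lemma 6 with $B\le C$. These hypotheses are preserved by orthogonal maps. $\square$

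### A.2. The effective penalty

The negative results rely on adding small, rapid oscillations to a function. This is the lamination method of the calculus of variations (Dacorogna, 2008). Its use to disprove estimates follows Conti, Faraco & Maggi (2005). We prove the version that we need.

**Lemma 7.** *There is an upper semicontinuous function $W$ on $\mathcal T$ with $0\le W\le Q$ and $W(aT)=a^2W(T)$ for real $a$, such that:*

*(i) For every smooth $f$, open $U\subset\mathcal X$ and $\delta>0$, there is $g\in f+C_c^\infty(U)$ with $\|g-f\|_{C^{m-1}}<\delta$ and*
$$\int_UQ(D^mg)\le\int_UW(D^mf)+\delta .$$

*(ii) $W$ is convex on every line $T+\mathbb R\xi^m$.*

*(iii) $W(T)\le\mathbb EW(T+S)$ whenever $S$ is an $L_2$ limit of sums $\sum_jZ_j\xi_j^m$, with deterministic $\xi_j$ and independent centred $Z_j$.*

*Proof.* Let $\mathcal V$ be the set of continuous $V\ge0$ for which (i) holds with $V$ in place of $W$. It contains $Q$, and it is closed under $V\mapsto a^{-2}V(a\,\cdot)$ for $a\ne0$.

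The set $\mathcal V$ is closed under minima. Given $V_1,V_2$, choose a small $a>0$ for which $\{(V_1-V_2)(D^mf)=a\}$ is null. Then apply (i) separately on the two open subsets of $U$ where this difference is below and above $a$.

Next, for $V\in\mathcal V$ and $\xi\ne0$, the function
$$V_\xi(T)=\int_0^1V\big(T+\cos(2\pi\theta)\,\xi^m\big)\,d\theta$$
belongs to $\mathcal V$. Indeed, take a cutoff $0\le\chi\le1$, compactly supported in $U\cap(0,1)^d$, and a sinusoid $h$ with $h^{(m)}=\cos$. The functions $f_N=f+N^{-m}\chi\,h(N\xi\cdot x)$ tend to $f$ in $C^{m-1}$, and
$$D^mf_N=D^mf+\chi\cos(N\xi\cdot x)\,\xi^m+O(1/N).$$
Letting first $N\to\infty$ and then $\chi\uparrow1$, we get $\int_UV(D^mf_N)\to\int_UV_\xi(D^mf)$. Now apply (i) for $V$ to $f_N$.

Set $W=\inf_{V\in\mathcal V}V$. This function is upper semicontinuous and homogeneous. By separability and closure under minima, it is the decreasing limit of a sequence in $\mathcal V$. Monotone convergence gives (i), and also $W\le W_\xi$ for all $\xi$.

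On each line $T+\mathbb R\xi^m$, the function $W$ thus satisfies a symmetric sub-mean inequality at every radius. If it exceeded a chord somewhere, the leftmost maximizer of the excess would violate that inequality. This proves (ii).

For finite sums, (iii) follows by applying Jensen's inequality to one term at a time. It passes to $L_2$ limits because $W$ is upper semicontinuous with quadratic growth. $\square$

**Lemma 8.** *For every $\xi\in\mathbb R^d$, we have $W(\xi^m)\ge\kappa(\mathcal S)\mu^2|\xi|^{2m}$. If $W\equiv0$, there is a void $\mathcal S$-sampler.*

*Proof.* Apply Lemma 7(i) to $f=\cos(2\pi z\cdot x)$, with $0\ne z\in\mathbb Z^d$ and $U=\mathcal X$. By (2), the resulting functions satisfy $J_0(g)\ge J_0(f)-o(1)$ as $\delta\to0$. This gives the inequality for $\xi=z$. Homogeneity and upper semicontinuity extend it to all $\xi$.

Now suppose $W\equiv0$. Let $(g_j)$ list each trigonometric polynomial with rational coefficients infinitely often. We construct functions $f_j$ in turn. Put
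$$\eta_j=2^{-j}\Big/\Big(1+\max_{i<j}\sup_{x,\,|s|=1}|\partial_s^mf_i(x)|^2\Big).$$
Divide $\mathcal X$ into cubes of side $h$. In each cube $A$, take a cutoff $\chi_A$ equal to one near a closed concentric core. Choose these cutoffs as rescaled copies of one function, with the cores having total volume at least $1-\eta_j$. Let $U_j$ be the complement of the cores.

Let $P_A$ be the Taylor polynomial of $g_j$ of degree $m-1$ at the centre of $A$. The function $g_j+\sum_A\chi_A(P_A-g_j)$ differs from $g_j$ by $O(h)$ in $C^{m-1}$, and its $m$-th derivatives vanish outside $U_j$. Take $h$ small and apply Lemma 7(i) on $U_j$. We obtain $f_j$ and a piecewise constant $\mathcal S$-sampler $\pi^j$ such that
$$\|f_j-g_j\|_{C^{m-1}}\le2^{-j},\qquad D^mf_j=0\text{ outside }U_j,\qquad J_{\pi^j}(f_j)\le2^{-j}.$$

Almost every $x$ lies in finitely many $U_j$. Set $\pi_x=\pi_x^j$ for the last such $j$, and use a fixed element of $\mathcal S$ at all other points. Since $|U_i|\le\eta_i$,
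$$J_\pi(f_j)\le2^{-j}+\sum_{i>j}2^{-i}\longrightarrow0 .$$
The $g_j$ are dense in $C^{m-1}$, so $\pi$ is void. $\square$

### A.3. Void samplers

*Proof of Theorem 2.* Suppose that $K=\max_{\|T\|=1}W(T)$ is positive, and let $T_*$ attain it. The function $D(T)=\|T\|^2-W(T)/K$ is nonnegative and vanishes at $T_*$.

Fix $T$ and a unit vector $\xi$. By Lemma 7(ii), the function $a\mapsto D(T+a\xi^m)-\mu^2a^2$ is concave. So there is a number $p$ with
$$0\le D(T+a\xi^m)\le D(T)+pa+\mu^2a^2\qquad\text{for all }a .$$
As in Glaeser's inequality, nonnegativity forces $|p|\le2\mu\sqrt{D(T)}$. Therefore
$$\sqrt{D(T+a\xi^m)}\le\sqrt{D(T)}+\mu|a|. \tag{4}$$

Let $R$ be a Haar-distributed orthogonal matrix, and let $\Gamma=\big((s_i\cdot s_j)^m\big)$. Define
$$b=\Gamma^{-1}\big(T_*(Rs_j)\big)_{j\le k},\qquad T_0=T_*-\sum_jb_j(Rs_j)^m .$$
The polynomial $T_0$ vanishes at every $Rs_j$, so $W(T_0)=Q(T_0)=0$. Applying (4) $k$ times gives
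$$\|T_0\|\le\mu\|b\|_1. \tag{5}$$
Each $Rs_j$ is uniform, so $\mathbb E\|b\|_1\le\sqrt k\,\mathbb E\|b\|_2\le k/\lambda$. The triangle inequality gives $\|T_0\|\ge1-\mu\|b\|_1$. With (5), this yields $1\le2k\mu/\lambda$, contrary to the hypothesis.

For an orthonormal basis we have $\Gamma=I$. The integral operator with kernel $(s\cdot s')^m$ on $L_2(\sigma_0)$ has norm $M_t$ (Appendix B). Hence
$$\mathbb E\|T_0\|\ge\mathbb E\langle T_0,T_*\rangle\ge1-dM_t .$$
Now (5) gives $1\le d(\mu+M_t)$, contrary to (3).

In either case $W\equiv0$, and Lemma 8 applies. $\square$

*Proof of Theorem 3(b).* Let $K$ and $T_*$ be as above, now for $\mathcal S=\mathcal D_{t-1}$. Define
$$G=\mu^{-1}\int\xi^m\,dB(\xi),\qquad F=T_*+G,$$
where $B$ is Gaussian white noise on $L_2(\sigma_0)$. Each $G(s)$ is standard normal, so $\mathbb E\|G\|^4\le3$ and $(\mathbb E\|F\|^4)^{1/2}<6$. Lemma 7(iii) gives
$$K\le\mathbb EW(F)\le K\,\mathbb E\big[\|F\|^2\mathbf 1_{Q(F)>0}\big]\le6K\,\mathbb P\{Q(F)>0\}^{1/2}.$$
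It suffices to show that this probability is below $1/36$ for large $d$.

*Conditioning.* Let $G'$ be the component of $G$ in the spherical harmonics of degree $m$, a space of dimension $N_m\sim d^m/m!$. It is an isotropic Gaussian vector there, independent of $H=F-G'$. By Appendix B, as $d\to\infty$,
$$\operatorname{Cov}\big(G'(s),G'(s')\big)\longrightarrow\frac{m!}{(2m-1)!!}\,(s\cdot s')^m \tag{6}$$
for each fixed value of $s\cdot s'$. Since $\mathbb E\|H\|^2\le2$, we have $\|H\|\le20$ except with probability at most $1/200$. Fix such an $H$.

*Reduction to finitely many events.* Put $j=t-2$, so that $j$ is even and $2\le j<m$. Let $Z$ be the zero set of $F$ on the sphere. Let $\mathcal Q$ be the set of homogeneous polynomials of degree $j$ with mean zero and norm one under $\sigma_0$.

If no $q\in\mathcal Q$ is positive throughout $Z$, the separation theorem gives a probability measure on $Z$ that integrates every $q\in\mathcal Q$ to zero. Its symmetrization under $s\mapsto-s$ lies in $\mathcal D_{t-1}$, and so $Q(F)=0$.

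For fixed $a>0$, the set $\mathcal Q$ has an $a$-net in the supremum norm of size $\exp(O(d^j\log d))$. This follows from a volume bound and the inequality $\|q\|_\infty\le d^{j/2}\|q\|$. Thus $Q(F)>0$ implies that some $q$ in the net satisfies $q\ge-a$ on $Z$.

*A fixed polynomial.* Fix $q\in\mathcal Q$. Its $L_4$ norm is at most $C$ and its mean is zero. The Paley–Zygmund inequality, applied to its negative part, gives $a,b>0$ depending only on $m$ with
$$\sigma_0\{q\le-3a\}\ge2b .$$

Let $s(\theta)$ be a uniformly random great circle, parametrized by angle. Then $q(s(\theta))$ is a trigonometric polynomial of degree at most $j$, so
$$\mathbb E\sup_\theta|\partial_\theta q(s(\theta))|^2\le C .$$
By Markov's inequality there are $\theta_0\in(0,1)$ and $B_0$, depending only on $m$, for which the following set $\mathcal A$ of circles has probability at least $b$:
$$q(s(\theta))\le-2a\ \text{ on }[0,\theta_0],\qquad|H(s(0))|\le B_0,\qquad|H(s(\theta_0))|\le B_0 .$$

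Let $\psi(u)=\min\{1,\max\{u,0\}\}$, and average over circles to define
$$\Phi(G')=\mathbb E_{\rm circle}\Big[\mathbf 1_{\mathcal A}\;\psi\big(F(s(0))\big)\,\psi\big(-F(s(\theta_0))\big)\Big].$$
By (6), the values of $G'$ at the two endpoints have a uniformly nondegenerate covariance for large $d$. Hence $\mathbb E\Phi(G')\ge c$.

The function $\Phi$ is $2$-Lipschitz in $L_2(\sigma_0)$, and each coordinate of $G'$ has variance at most $1/N_m$. Gaussian concentration gives $\mathbb P\{\Phi(G')=0\}\le e^{-cd^m}$. If $\Phi(G')>0$, then $F$ changes sign on an arc where $q\le-2a$. In that case $q\ge-a$ fails somewhere on $Z$.

A union bound over the net now gives
$$\mathbb P\{Q(F)>0\}\le\frac1{200}+\exp\big(Cd^j\log d-cd^m\big).$$
Since $j<m$, this is below $1/36$ for large $d$. So $K=0$, and Lemma 8 applies. $\square$

*Proof of Theorem 4.* The trace-free part of $\nabla^2f$ has $L_2$ norm $\sqrt{1-1/d}\,\|\Delta f\|_2$. Therefore
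$$d\sqrt{J_\pi(f)}\ge\big(1-\beta\sqrt{1-1/d}\,\big)\|\Delta f\|_2,$$
which proves the first assertion.

For the second, identify $\mathcal T$ with the symmetric matrices. Call $\Sigma\succ0$ admissible if $\operatorname{tr}\Sigma=1$ and $\|d\Sigma-I\|_F\le\beta$. If $\operatorname{tr}(\Sigma H)=0$ for an admissible $\Sigma$, then $Q(H)=0$. Indeed, the traceless matrix $\Sigma^{1/2}H\Sigma^{1/2}$ has zero diagonal in some orthonormal basis $(u_i)$. Put $v_i=\Sigma^{1/2}u_i$ and place mass $|v_i|^2$ at $v_i/|v_i|$. This measure has second moment matrix $\Sigma$.

The diagonal matrix with one entry $b$ and all others $(1-b)/(d-1)$ has $\|d\Sigma-I\|_F^2=(db-1)^2d/(d-1)$. It is therefore admissible for some $b\in(2/d,1)$.

For small $h>0$, let $H_i$ be diagonal with its first $i$ entries equal to $1+h$ and the rest equal to $1$. Replacing entry $i+1$ by a suitable number $-(1-b)/b+O(h)$ gives a matrix on which $Q$ vanishes. Convexity in that entry yields
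$$W(H_i)\le\big(1-bh+O(h^2)\big)W(H_{i+1}).$$
Hence $W(I)\le(1-bh+O(h^2))^d(1+h)^2W(I)$. Since $db>2$, we get $W(I)=0$.

If $\operatorname{tr}H>0$, lowering any one eigenvalue eventually gives a traceless matrix, where $W$ vanishes. By convexity, raising that eigenvalue cannot decrease $W$. Raising all eigenvalues to a common value shows that $W(H)=0$. Since $W$ is even, $W\equiv0$. $\square$

### A.4. The lower bound on the number of directions

For an arbitrary stencil, the exact interpolation used for Theorem 2 may need large coefficients. We replace it by ridge regression. The next lemma rests on a comparison of trace and rank, as in the bound of Welch (1974).

Let $L$ be a Euclidean space with unit ball $\mathbb B$, and let $g$ be standard Gaussian in $L$. Wick's formula gives
$$\mathbb E(g\cdot s)^m(g\cdot s')^m=\sum_\ell a_\ell\,\langle y_\ell(s),y_\ell(s')\rangle,\qquad y_\ell(s)=|s|^{m-\ell}s^{\otimes\ell}. \tag{7}$$
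The sum is over $0\le\ell\le m$ with $m-\ell$ even, and $0\le a_\ell\le C$.

**Lemma 9.** *Let $\tau$ be a probability measure on $\mathbb B$ with $\int\min_j|s-s_j|^2d\tau\le\eta^2$ for some $s_1,\dots,s_k\in\mathbb B$ and $\eta>0$. There is a continuous function $b_g$, depending linearly on $g$, such that $P_g=\int b_g(\xi)\,\xi^m\,d\tau(\xi)$ satisfies*
$$\mathbb E\|g^m-P_g\|_{L_2(\tau)}^2\le C\eta^2,\qquad\mathbb E\|b_g\|_{L_2(\tau)}^2\le Ck^2/\eta^2 .$$

*Proof.* Let $\Gamma$ be the positive semidefinite operator on $L_2(\tau)$ with kernel $(s\cdot s')^m$. Set $\lambda=\eta^2/k$ and $b_g=(\Gamma+\lambda)^{-1}g^m$. Then $g^m-P_g=\lambda b_g$, so $b_g$ is a polynomial. Both claims reduce to $\mathbb E\|\lambda b_g\|_{L_2(\tau)}^2\le C\eta^2$.

By (7), it suffices to prove this bound for each tensor-valued function $w=\lambda(\Gamma+\lambda)^{-1}y_\ell$. With inner products and norms in $L_2(\tau)$, put
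$$A=\langle w,y_\ell\rangle=\|w\|^2+\lambda^{-1}\langle w,\Gamma w\rangle .$$
Write $m=\ell+2q$, and form the square matrix
$$X=\int s^{\otimes(\ell+q)}\,\big(s^{\otimes q}\otimes w(s)\big)^\top d\tau(s).$$
Then $\operatorname{tr}X=A$ and $\|X\|_F^2=\langle w,\Gamma w\rangle\le\lambda A$.

Let $\Pi$ be the orthogonal projection onto the span of the $k$ tensors $s_j^{\otimes(\ell+q)}$. We have
$$\operatorname{tr}(\Pi X)\le\sqrt k\,\|X\|_F\le\eta\sqrt A .$$
Also $|(I-\Pi)s^{\otimes(\ell+q)}|\le m\min_j|s-s_j|$, so
$$\operatorname{tr}\big((I-\Pi)X\big)\le m\eta\|w\|\le m\eta\sqrt A .$$
Adding the two bounds gives $\|w\|^2\le A\le(m+1)^2\eta^2$. $\square$

*Proof of Theorem 1(a).* We subtract $P_g$ from $g^m$ and add back a random sum of few powers with the same mean, as in Maurey's empirical method. We then turn the stencil slightly, so that it sees those powers in a random position.

Put $\rho=k/d^{t/2}$. Averaging over orientations gives $Q(T)\le\|T\|^2$, and hence $\kappa\le1$. We may therefore assume $\rho\le1$. Set
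$$\eta=\rho^{1/3},\qquad r=\eta^2d/16 .$$

*A subspace with small covariance.* The matrix $\int ss^\top d\sigma$ has trace one. It is therefore at most $2/d$ on some subspace $L$ of dimension $\lceil d/2\rceil$. Let $\sigma'$ be the image of $\sigma$ under projection onto $L$. It has at most $k$ atoms $s_j\in\mathbb B$. If $T$ depends only on the component in $L$, then
$$Q(T)\le\int T(Rs)^2\,d\sigma'(s)\qquad\text{for all }R\in O(L). \tag{8}$$

*A random orientation.* We claim that there are a probability measure $\tau$ on $\mathbb B$ and random elements $(N,\xi_1,\dots,\xi_N,U,R)$ with the following properties.

1. The $\xi_i$ form a Poisson process of intensity $r\tau$, and $U$ is Haar-distributed on $O(L)$ and independent of it.
2. $R\in O(L)$ satisfies $R^\top\xi_i=U\xi_i$ for all $i$, and $\operatorname{rank}(R-I)\le2N$.
3. If $s\sim\sigma'$ is independent of these elements, then $Rs$ has law $\tau$.

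Property 2 can always be met. If $E$ is the span of the $\xi_i$, extend $U|_E$ to an orthogonal map of $E+UE$. Let $R^\top$ be this map there and the identity on the orthogonal complement. The choice can be made measurably.

For each $\tau$, let $\Psi(\tau)$ be the set of laws of $Rs$ arising from joint distributions with properties 1 and 2. This set is nonempty and convex. For each $N$, property 2 defines a compact set. The law of $N$ is fixed, and the marginal in property 1 depends continuously on $\tau$. Thus the joint laws are tight, and $\Psi$ has a closed graph in the weak topology. The Kakutani–Fan–Glicksberg theorem gives $\tau\in\Psi(\tau)$, which is property 3.

Since $\|R-I\|_F^2\le8N$ and $\int ss^\top d\sigma'\preceq(2/d)I$, this measure satisfies
$$\int\min_j|s-s_j|^2d\tau\le\frac{16r}{d}=\eta^2,\qquad\int ss^\top d\tau\preceq\frac2dI. \tag{9}$$

*The perturbation.* Take $b=b_g$ and $P=P_g$ from Lemma 9, with $g$ independent of the elements above. Condition on $g$ and put
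$$S=\frac1r\sum_{i\le N}b(\xi_i)\,\xi_i^m .$$
Then $S-P$ is a compensated Poisson integral. Partitioning $\mathbb B$ into small cells shows that Lemma 7(iii) applies to it. By (8) and property 3,
$$W(g^m)\le\mathbb EQ(g^m-P+S)\le2\|g^m-P\|_{L_2(\tau)}^2+2\,\mathbb E\int S(Rs)^2d\sigma'(s). \tag{10}$$

By property 2, $S(Rs)=S(U^\top s)$, and $U$ is independent of $S$. Let $u$ be an independent uniform unit vector in $L$. Since $|s|\le1$, the last expectation in (10) is at most
$$\mathbb ES(u)^2=\mathbb EP(u)^2+\frac1r\int b(\xi)^2\,\mathbb E(\xi\cdot u)^{2m}\,d\tau\le\mathbb EP(u)^2+\frac{C\,\|b\|_{L_2(\tau)}^2}{\eta^2d^{m+1}}. \tag{11}$$

*The role of parity.* We claim that
$$\mathbb EP(u)^2\le Cd^{-t}\|b\|_{L_2(\tau)}^2. \tag{12}$$
For even $m$ we have $t=m$, and (12) is Jensen's inequality. For odd $m$, homogeneity and (7) give
$$\mathbb EP(u)^2\le Cd^{-m}\sum_\ell\Big\|\int b\,y_\ell\,d\tau\Big\|_F^2,$$
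where every $\ell$ is at least one. View a tensor $Z$ of order $\ell$ and Frobenius norm one as a matrix acting on one of its indices. Then $|\langle Z,y_\ell(\xi)\rangle|\le|Z\xi|$ on $\mathbb B$, and $\int|Z\xi|^2d\tau\le2/d$ by (9). By Cauchy–Schwarz, each term of the sum is at most $(2/d)\|b\|_{L_2(\tau)}^2$. This proves (12).

*Conclusion.* Combine (10)–(12), use $t\le m+1$ and $\eta\le1$, and average over $g$. Lemma 9 gives
$$\mathbb EW(g^m)\le C\big(\eta^2+k^2d^{-t}\eta^{-4}\big)\le C\rho^{2/3}.$$
On the other hand, Lemma 8 gives
$$\mathbb EW(g^m)\ge\kappa\mu^2\,\mathbb E|g|^{2m}\ge\kappa\mu^2(d/2)^m\ge c\kappa .$$
Hence $\kappa\le C\rho^{2/3}$. $\square$

### A.5. Regression

*Proof of Corollary 5.* Suppose $\kappa>0$. Estimate the Fourier coefficients with $|z|\le K$ by empirical averages. The total variance is $O(K^d/n)$, and by (2) the squared bias is $O(K^{-2m})$. Optimizing over $K$ gives the upper bound. The class contains the smooth functions in a $C^m$ ball, so the lower bound is that of Stone (1982).

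Suppose $\pi$ is void. The class is then uniformly dense in the unit ball of $C(\mathcal X)$. We may clip estimators to $[-1,1]$, and the risk of a clipped estimator is continuous under uniform convergence of $f$. So $R_n(\pi)$ equals the minimax risk over that ball.

Put independent uniform signs on $N$ disjoint bumps of height one, whose squares have equal integrals summing to $1-\delta$. At least $N-n$ signs are unobserved, so the Bayes risk is at least $(1-\delta)(1-n/N)$. Let $N\to\infty$ and $\delta\to0$. The zero estimator gives the matching upper bound. $\square$

## B. Auxiliary Results

This section collects the standard facts used above.

**Spherical harmonics** (Funk–Hecke formula; Groemer, 1996). The operator with kernel $(s\cdot s')^m$ on $L_2(\sigma_0)$ acts on harmonics of degree $\ell$ by a scalar $\lambda_\ell$. This scalar vanishes unless $\ell\le m$ and $m-\ell$ is even. The nonzero values satisfy
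$$\frac{\lambda_{\ell+2}}{\lambda_\ell}=\frac{m-\ell}{m+\ell+d},\qquad\max_\ell\lambda_\ell=M_t,\qquad\lambda_m=\frac{m!}{d(d+2)\cdots(d+2m-2)} .$$
The harmonics of degree $m$ have reproducing kernel $N_mP_m(s\cdot s')$, where $N_m\sim d^m/m!$ and $P_m(u)\to u^m$ as $d\to\infty$. On a rotation-invariant space of polynomials of dimension $n$, one has $\|q\|_\infty\le\sqrt n\,\|q\|$.

**Gaussian inequalities** (Janson, 1997; Ledoux, 2001). Let $g$ be a standard Gaussian vector. A polynomial $q$ of degree $j$ satisfies $\mathbb Eq(g)^4\le9^j(\mathbb Eq(g)^2)^2$. For homogeneous $q$, the same inequality follows on the sphere. An $A$-Lipschitz function $\Phi$ satisfies $\mathbb P\{\Phi(g)\le\mathbb E\Phi(g)-u\}\le e^{-u^2/(2A^2)}$ for $u>0$.

**Limited independence** (Alon, Babai & Itai, 1986). For each even $j$, there is a list of $O_j(d^{j/2})$ vectors in $\{\pm1\}^d$ such that any $j$ coordinates of a uniformly chosen member are independent uniform signs.

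**Fixed points** (Glicksberg, 1952). A set-valued map from a nonempty compact convex subset of a Hausdorff locally convex space to itself has a fixed point if its graph is closed and its values are nonempty and convex.
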